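# Independent Learning Without an Error Floor in Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents with coupled dynamics learn independently from their local states, the known guarantees stop at an error floor proportional to the dependence level. We determine how far below this floor an agent can go when it is compared with its best history-dependent response to the other agents. Statistically there is no floor: dependence only changes the exponent of the sample complexity. For fixed local state and action spaces, $\epsilon^{-2-\Theta(\kappa)}$ episodes are necessary and sufficient for average regret $\epsilon$, where $\kappa$ is an explicit function of the discount factor and of a Hellinger version of the dependence level. The upper bound holds for any number of agents, however they behave, and needs no mixing, exploration or observability assumption. Independent learners therefore reach equilibrium to any accuracy. Computationally there is a floor, and for local rewards it is quadratic in the dependence level: this order is attainable in polynomial time, and no higher power is unless $\mathsf{NP}=\mathsf{RP}$.

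## 1 Introduction

In independent learning (IL), each agent sees only its own states, actions and rewards. This makes IL the most scalable form of multi-agent reinforcement learning, and also the hardest to justify. The environment of one agent contains the hidden states of all the others. It remembers what the agent did, and it changes as the others learn.

Jin, Chen, Lin, Song and Wierman [1] measured this difficulty by the *dependence level* $\mathcal E$, the distance from the joint transition kernel to a product of local kernels. They proved that independent $Q$-learning and independent natural actor-critic are globally optimal up to $\epsilon+\mathcal O(\mathcal E)$ after $\tilde{\mathcal O}(\epsilon^{-2})$ samples. They interpreted the term $\mathcal O(\mathcal E)$ as the fundamental limit of IL.

Part of this limit is unavoidable, since an agent cannot learn about effects on others that it never observes (Example 1). But the floor also leaves open whether an independent learner can solve *its own* problem. This is the property that would make IL converge to an equilibrium.

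> *Can an independent learner respond optimally to a system it cannot see, and what does dependence cost if it does not cause an error?*

We answer both questions in the episodic setting.

- **The optimal rate of IL.** Let $\mathcal D$ bound the squared Hellinger distance from the kernel to one that separates the agent from the rest of the system; one may take $\mathcal D=\mathcal E$. For discount factor $\gamma$, put
$$\kappa=\frac{\log\big(1/\max\{1-\gamma,\mathcal D\}\big)}{\log\big(1+(1-\gamma)/\mathcal D\big)}.\tag{1}$$
An independent learner attains average regret $\epsilon$ against all history-dependent policies in $\epsilon^{-2-\mathcal O(\kappa)}$ episodes (Theorem 1). Every independent learner needs $\epsilon^{-2-\Omega(\kappa)}$ episodes (Theorem 2). At fixed accuracy, IL is thus polynomial in the horizon exactly when $\mathcal D=\mathcal O(1-\gamma)$.

- **Convergence to equilibrium.** Independent learners find $\epsilon$-coarse correlated equilibria for arbitrary rewards, and $\epsilon$-Nash equilibria for a common reward, for every $\epsilon>0$. With local rewards they also keep a global guarantee of the kind proved in [1] (Corollary 2).

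- **The computational limit of IL.** For local rewards, a polynomial-time learner attains average regret $\mathcal O(\mathcal E^2/(1-\gamma)^2)$. The power $2$ is optimal unless $\mathsf{NP}=\mathsf{RP}$ (Theorem 3).

The main tool is an exact factorization of an agent's value as an inner product. One vector depends only on the agent, and the other depends on the rest of the system. The second has bounded norm whatever the size of the system, and the first is nearly low-dimensional.

### 1.1 Related Literature

**IL from local observations.** Convergence to equilibrium is known when the dynamics are exactly decoupled. Etesami [2] treats independent chains. Jordan and Kamgarpour [3] obtain quasi-polynomial bounds for decoupled potential games under filter stability; they allow noisy observation of the local state, which we do not. For weakly coupled dynamics, Hamed, Marden and Shamma [4] prove convergence to empirical evidence equilibria, where each agent is optimal for its own simplified model. The bounds of [1], and the value decomposition bounds of Chen and Peng [5], contain an error proportional to the coupling.

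**General Markov games.** No-regret learning against history-dependent policies is intractable in general [6, 7]. With a fully observed state, Yorulmaz, Aydın and Başar [8] give self-play guarantees that are quasi-polynomial in $1/\epsilon$. Algorithms for extensive-form games [9] apply to our problem, but their cost scales with the number of histories, which is $\epsilon^{-\Theta(1/(1-\gamma))}$.

**Adversarial transitions.** The regret bounds of [10] for corrupted transitions are linear in the total corruption, so persistent coupling again gives a first-order floor. An adversarial kernel is also fixed within an episode, whereas other agents observe the learner and react. Example 2 shows that this difference matters.

**Techniques.** Our factorization is related to perturbation series for Markov chains [11] and to factorization norms in communication complexity [12]. The remaining ingredients are known, and we include their proofs for completeness. They are optimistic exploration [13], following the perturbed leader [14], and exponential weights for linear and kernel bandits [15–18]. In particular, a ridge estimator with a bias-correcting bonus appears in [17, 18]. Our sample lower bound embeds a polynomial bandit of the kind studied in [19].

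## 2 Problem Formulation

There are $n$ agents, and agent $i$ has a finite state space $\mathcal S^i$ and a finite action space $\mathcal A^i$. The joint state starts from a fixed point and evolves according to an unknown kernel $P$. The discount factor is $\gamma\in[1/2,1)$.

Fix an agent $i$. We write $x=(s^i,a^i)$ for its state-action pair and $y=(s^{-i},a^{-i})$ for that of all other agents. Its reward is $\mathcal R^i(x,y)\in[0,1]$. The reward is *local* if it depends only on $x$, as in [1]. We assume locality only where stated.

A *local policy* $\pi$ assigns an action distribution to every sequence $(x_0,\dots,x_{t-1},s^i_t)$. A policy $\nu$ of the other agents assigns a distribution on their joint actions to every sequence $(y_0,\dots,y_{t-1},s_t^{-i})$, so they may collude. Mixtures of policies are allowed on both sides. The normalized value is
$$J^i(\pi,\nu)=\mathbb E\sum_{t\ge0}w_t\,\mathcal R^i(x_t,y_t)\in[0,1],\qquad w_t=(1-\gamma)\gamma^t .$$

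Learning takes place over $K$ episodes, each restarted from the initial state. In episode $k$, agent $i$ privately draws a policy from a mixture $\rho_k$ determined by its own past data. The others use a policy $\nu_k$, which may depend on everything that happened in earlier episodes. Agent $i$ sees its own states and actions, and its own rewards once the episode ends. Its *average regret* is
$$\mathrm{Reg}^i_K=\sup_{\pi}\frac1K\sum_{k=1}^K\big[J^i(\pi,\nu_k)-J^i(\rho_k,\nu_k)\big],$$
where the supremum is over all local policies. Our algorithms use only the first $H$ transitions of each episode, for an $H$ of order $1/(1-\gamma)$ up to a logarithm.

### 2.1 The Local Dependence Level

The dependence level $\mathcal E$ of [1] is the smallest worst-case total variation distance between $P$ and a product of $n$ local kernels. We only need to separate one agent from the rest. Let $\mathrm{hel}^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$.

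**Definition 1.** The *local dependence levels* of agent $i$ are
$$\mathcal E_i=\min_{p,q}\max_{x,y}\big\|P(\cdot|x,y)-p(\cdot|x)\otimes q(\cdot|y)\big\|_{\rm TV},\qquad \mathcal D_i=\min_{p,q}\max_{x,y}\mathrm{hel}^2\big(P(\cdot|x,y),\,p(\cdot|x)\otimes q(\cdot|y)\big),$$
where $p$ ranges over kernels for agent $i$ and $q$ over joint kernels for the others.

We always have $\mathcal D_i\le\mathcal E_i\le\mathcal E$, and the gaps can be large. Suppose the agents move conditionally independently, each with transition probabilities within a factor $1\pm\beta$ of a local kernel, and suppose agent $i$ influences at most $\Delta$ others. Subadditivity of $\mathrm{hel}^2$ gives $\mathcal D_i\le(2\Delta+\frac12)\beta^2$ for every $n$, while $\mathcal E$ need not be small.

### 2.2 Two Illustrative Examples

The first example explains our choice of benchmark.

**Example 1.** Agent 1 has one state, two actions and zero reward. One of its actions moves agent 2 to an absorbing rewarding state with probability $\mathcal E\le1-\gamma$. Agent 1 never learns which action this is. In one of the two cases its first action is wrong with probability at least $1/2$, and the team loses at least $\gamma\mathcal E/4$ in expectation. No independent learner can remove the floor for the *sum* of the rewards.

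The second shows that it is not enough for the local trajectory to be nearly Markov.

**Example 2.** Agent 2 watches the first $L=\lceil1/(1-\gamma)\rceil$ binary actions of agent 1. If they match a secret string, then in each later step agent 1 moves to an absorbing rewarding state with probability $\beta$. The transitions of agent 1 are within $\beta$ of a fixed kernel. Yet it needs order $2^L$ episodes to gain the available value, which is of order $\min\{1,\beta/(1-\gamma)\}$. Here $\mathcal E_1\ge1/2$, because Definition 1 also limits what the others can learn about the agent.

## 3 Main Results

We describe the two algorithms in Sections 3.1 and 3.2, state the guarantees in Section 3.3, and outline the proofs in Section 3.4.

**The outer loop.** Both algorithms use the same outer loop, with a horizon $H$, a tolerance $\iota$ and a failure probability $\delta$. Add a symbol $\bot$ to the local state space, and set
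$$\tilde{\mathcal S}=\mathcal S^i\cup\{\bot\},\qquad \mathcal X=\tilde{\mathcal S}\times\mathcal A^i,\qquad m=|\tilde{\mathcal S}||\mathcal X|,\qquad N=\big\lceil (m+\log(3/\delta))/\iota^2\big\rceil .$$

A pair $x$ is *known* if it was played at least $N$ times in earlier episodes. In that case $\hat p(\cdot|x)$ is the empirical law of its first $N$ successors. For every other $x\in\mathcal X$, put $\hat p(\bot|x)=1$.

A *phase* is a maximal run of episodes with the same known pairs. The inner algorithm is restarted in each phase. It receives *edited* trajectories: from the first unknown pair onward, every reward is replaced by $1$ and every subsequent state by $\bot$.

### 3.1 Independent Kernel Actor-Critic

Given $\mathcal D\ge\mathcal D_i$ and an accuracy $\epsilon$, set $\iota=\mathcal D$, $\xi=\epsilon/20$ and $H=\lceil\log(1/\xi)/(1-\gamma)\rceil$. Also set
$$z=2+\frac{1-\gamma}{\mathcal D},\qquad \alpha^2=144|\mathcal X|\mathcal D,\qquad B^2=me^{90m\mathcal DzH},\qquad R^2=me^{234m\mathcal DzH}.$$

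**Words.** A *word* starting at time $t<H$ is one of the following:

- a terminal letter $x\in\mathcal X$;
- one of the letters $\circ$, $\mathrm{in}(x,u)$, $\mathrm{out}(x,u)$, with $x\in\mathcal X$ and $u\in\tilde{\mathcal S}$, followed by a word starting at time $t+1$.

No word starts at time $H$. The *degree* $|\sigma|$ of a word $\sigma$ is its number of in- and out-letters. These letters mark the steps at which the agent and the rest of the system interact. A vector indexed by words splits into blocks according to the first letter.

**Features.** For a policy $\pi$, we define vectors by backward recursion. Let $h$ be a local history at time $t$ that ends in state $s$, and let $x=(s,a)$. Write $\Phi_u=\Phi_{t+1}(h,a,u)$ and $\bar\Phi=\sum_u\hat p(u|x)\Phi_u$. The vector $\Phi_t(h,a)$ has the blocks
$$x:\ \sqrt{w_t},\qquad \circ:\ \bar\Phi,\qquad \mathrm{in}(x,u):\ \sqrt{\hat p(u|x)/z}\,(\Phi_u-\bar\Phi),\qquad \mathrm{out}(x,u):\ \alpha\Phi_u .\tag{2}$$
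Blocks labelled by any other $x'$ are zero. Put $\Phi_t(h)=\sum_a\pi(a|h)\Phi_t(h,a)$ and $\phi(\pi)=B\,\Phi_0(s_0^i)$.

The *head* consists of the words of degree at most $r=\log(R^2/\xi^2)/\log z$, and $d$ is their number. Let $\Pi$ be a maximal set of policies whose features, restricted to the head, are pairwise more than $\xi$ apart in Euclidean norm. For a distribution $\rho$ on $\Pi$, let $\Sigma_\rho=\sum_\pi\rho(\pi)\phi(\pi)\phi(\pi)^\top$.

> **Algorithm 1: Independent Kernel Actor-Critic (agent $i$, one phase)**
>
> Set $\lambda=\xi^2/d$ and $\eta=\xi/(4d)$. Let $\rho^*$ maximize $\log\det(\xi\Sigma_\rho+\lambda I)$. For $k=1,2,\dots$:
>
> 1. *Actor.* Let $\rho'_k(\pi)\propto\exp\big(\eta\sum_{j<k}U_j(\pi)\big)$ on $\Pi$, and $\rho_k=(1-\xi)\rho_k'+\xi\rho^*$.
> 2. Play $\pi_k\sim\rho_k$. Let $G_k\in[0,1]$ be the sum of the first $H$ edited rewards, with weights $w_t$.
> 3. *Critic.* With $\Gamma_k=\Sigma_{\rho_k}+\lambda I$, set $U_k(\pi)=G_k\,\phi(\pi)^\top\Gamma_k^{-1}\phi(\pi_k)+2\eta\,\phi(\pi)^\top\Gamma_k^{-1}\phi(\pi)$.

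Everything in Algorithm 1 is computed from the agent's own data. The algorithm is not computationally efficient, and Theorem 3 shows that a computational obstacle exists.

### 3.2 Independent Perturbed Value Iteration

The second algorithm is for local rewards. Given $\mathcal E_0\ge\mathcal E_i$ with $0<\mathcal E_0\le(1-\gamma)/6$, set $\iota=\mathcal E_0$ and
$$\beta=3\mathcal E_0,\qquad \chi=\frac{\beta}{1-\gamma},\qquad \xi=\chi^2,\qquad H=\Big\lceil\frac{\log(1/\xi)}{1-\gamma}\Big\rceil,\qquad \tau=\frac{\xi\beta\gamma^H}{H}.$$
Let $\mathbf r_t(x)=w_t\mathcal R^i(x)$ for known $x$, and $\mathbf r_t(x)=w_t$ otherwise. Let $V_t$ be the optimal value function of the $H$-step MDP $(\hat p,\mathbf r)$. Let $\mu_t(s)$ be the largest probability of being in state $s$ at time $t$ under $\hat p$.

> **Algorithm 2: Independent Perturbed Value Iteration (agent $i$, one phase)**
>
> For $k=1,2,\dots$, set $\hat e_k=0\in\mathbb R^{H\times\mathcal X}$ and do one of the following.
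>
> 1. With probability $\xi$, pick $t<H$ and $x=(s,a)\in\mathcal X$ uniformly. Follow a policy that attains $\mu_t(s)$ and plays $a$ at time $t$. Set
> $$\hat e_k(t,x)=\frac{H|\mathcal X|}{\xi}\cdot\frac{\mathbf 1\{x_t=x\}\big(V_{t+1}(s^i_{t+1})-\hat pV_{t+1}(x)\big)}{\mu_t(s)+(t+1)\beta}.$$
> 2. Otherwise, draw $Z$ uniformly from $[0,\tau]^{H\times\mathcal X}$. Play the policy returned by backward induction for the kernel $\hat p$ and the reward $\mathbf r+\frac1{k-1}\sum_{j<k}\hat e_j+Z$. An empty average is zero.

### 3.3 Finite-Sample Analysis

Recall $\kappa$ from (1). We have not optimized the constants below.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\max\{\mathcal D_i,e^{-1/(1-\gamma)}\}\le\mathcal D\le1/2$ and $\epsilon,\delta\in(0,1/2]$. Suppose agent $i$ runs Algorithm 1 for*
$$K\ \ge\ C\Big(m^4H^3\,\epsilon^{-2-Cm\kappa}+\frac{m^2}{\mathcal D^2\epsilon}\Big)\log\frac1\delta$$
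*episodes. Then, whatever the other agents do, $\mathrm{Reg}^i_K\le\epsilon$ with probability at least $1-\delta$.*

The bound involves neither $n$ nor the state and action spaces of the others. The next theorem shows that the exponent has the right order, even when the rest of the system does not learn.

**Theorem 2.** *Let $\max\{1-\gamma,\mathcal D\}\le1/100$, $g=\mathcal D/(\mathcal D+1-\gamma)$ and $\epsilon\le\min\{2^{-12},g^8\}$. Consider any independent learner and any*
$$K\le 2^{-11}g^2\,\epsilon^{-2-\kappa/32}.$$
*There is a two-agent MDP with local rewards and dependence level $\mathcal E\le\mathcal D$ in which $\mathrm{Reg}^1_K>\epsilon$ with probability at least $1/7$. In this MDP, agent 1 has two states and two actions, and agent 2 has one action.*

**Corollary 1.** *Fix local state and action spaces with at least two elements each, and let $\delta=1/10$. Suppose $\mathcal D\ge e^{-1/(1-\gamma)}$ and $\max\{1-\gamma,\mathcal D\}\le1/100$.*

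1. *As $\epsilon\to0$, the minimax number of episodes is $\epsilon^{-2-\Theta(\kappa)}$. The implied constants depend only on the local spaces.*
2. *For fixed $\epsilon\le2^{-12}$ and $\gamma\to1$, it is polynomial in $1/(1-\gamma)$ if and only if $\mathcal D=\mathcal O(1-\gamma)$.*

There are three regimes.

| Dependence | Exponent $\kappa$ |
|---|---|
| $\mathcal D=(1-\gamma)^b$ with $b>1$ | at most $1/(b-1)$, which is its limit as $\gamma\to1$ |
| $\mathcal D\asymp1-\gamma$ | $\Theta\big(\log\frac1{1-\gamma}\big)$ |
| $\mathcal D\ge1-\gamma$ | $\Theta\big(\mathcal D\log(1/\mathcal D)/(1-\gamma)\big)$ |

The bounds of [1] are nontrivial only when $\mathcal E\le(1-\gamma)^2$. Throughout that range we may take $\mathcal D=(1-\gamma)^2$, so $\kappa\le1$ and Theorem 1 is polynomial in both $1/\epsilon$ and the horizon. In the network example of Section 2.1 with bounded $\Delta$, the threshold $\mathcal D\asymp1-\gamma$ allows couplings as large as $\beta\asymp\sqrt{1-\gamma}$.

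**Corollary 2.** *Suppose the hypotheses of Theorem 1 hold for every agent, with $\delta/n$ in place of $\delta$. Each of the following holds with probability at least $1-\delta$, where deviations range over all history-dependent local policies.*

1. *If all agents run Algorithm 1, the uniform mixture of their joint policies is an $\epsilon$-coarse correlated equilibrium.*
2. *If the rewards are also local, the value $\sum_iJ^i$ of this mixture is within $n\epsilon+2\gamma\sum_i\mathcal E_i/(1-\gamma)$ of the centralized optimum.*
3. *If the agents have a common reward, they find an $\epsilon$-Nash equilibrium by taking turns on a fixed schedule. This uses $\mathcal O(n/\epsilon)$ runs of Algorithm 1 and Monte Carlo evaluations, each at accuracy $\epsilon^2/22$.*

We now turn to computation.

**Theorem 3.** *Let the rewards be local.*

1. *Algorithm 2 runs in time polynomial in $m$, $1/(1-\gamma)$, $1/\mathcal E_0$ and $K$. If $K\ge\mathrm{poly}(m,1/(1-\gamma),1/\mathcal E_0)\log(2/\delta)$, then, whatever the other agents do, with probability at least $1-\delta$,*
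$$\mathrm{Reg}^i_K\le 270\,|\mathcal S^i|\,\frac{\mathcal E_0^2}{(1-\gamma)^2}.$$
2. *Fix $c,C>0$. Suppose that a learner with two states and two actions runs in total time $\mathrm{poly}(1/(1-\gamma),1/\mathcal E_0)$. Suppose also that it attains average regret at most $C\mathcal E_0^{2+c}/(1-\gamma)^C$, with probability at least $2/3$, in every two-agent MDP with $\mathcal E\le\mathcal E_0$. Then $\mathsf{NP}=\mathsf{RP}$.*

### 3.4 Proof Sketch

**Step 1: A rough local model suffices.** The agent cannot identify a separable kernel beyond the accuracy of the dependence level. The outer loop finds one of that accuracy, which is all that the next step needs.

**Step 2: Factorizing the value.** We expand the square root of $P$ around the square root of the separable kernel and keep every term. This gives the exact identity $J=\langle\phi(\pi),\theta(\nu)\rangle$ for the edited value. The first-order term has size $\sqrt{\mathcal D}$, but after centering it is paid for by the variance that averaging removes. Squared norms therefore grow by a factor of only $1+\mathcal O(m\mathcal Dz)$ per step.

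**Step 3: Learning in the feature space.** Words of degree above $r$ carry norm at most $\xi$, and there are only $mH\epsilon^{-\mathcal O(m\kappa)}$ other words. The critic keeps the high-degree coordinates and regularizes them. If it dropped them, the standard misspecification bound would multiply their error by $\sqrt d$.

For Theorem 2, a hidden agent spot-checks the learner's actions against a secret string. For Theorem 3, the best responses are nearly optimal in the separable model, and on such policies the value is linear in the occupancy measure up to second order. The second-order term can encode a maximum cut.

## 4 Conclusion

Dependence limits IL in three different ways. For the sum of local rewards, it causes a first-order error. For an agent's own local reward and polynomial computation, it causes a second-order error. With unrestricted computation it causes no error in the agent's own objective, and the exponent of the sample complexity rises from $2$ to $2+\Theta(\kappa)$.

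The constant in this exponent, and its dependence on the local state and action spaces, remain open. Our algorithms also need restarts and an upper bound on the dependence level, neither of which is needed in [1].

# Appendices

## A Proofs of Theorem 1 and the Corollaries

### A.1 Analysis of the Outer Loop

Let $(p,q)$ attain $\mathcal D_i$ for Algorithm 1, or $\mathcal E_i$ for Algorithm 2. Each phase defines an $H$-step *optimistic model* with kernel $\tilde P$ and reward $\tilde{\mathcal R}$. At known pairs it agrees with the true model. At every other $x\in\mathcal X$, the reward is $1$ and the kernel is $\hat p(\cdot|x)\otimes q(\cdot|y)$.

Edited trajectories have the law of the agent's trajectories in this model. Let $\tilde J$ be its value, and write $\tilde J_k=\tilde J(\cdot,\nu_k)$. Call the phase *accurate* if, for all $x$ and $y$, the law $\tilde P(\cdot|x,y)$ is close to $\hat p(\cdot|x)\otimes q(\cdot|y)$: within $9\mathcal D$ in $\mathrm{hel}^2$ for Algorithm 1, and within $3\mathcal E_0$ in total variation for Algorithm 2.

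**Lemma 1.** *Suppose that in each accurate phase, with conditional probability at least $1-\delta/(3m)$, the first $L$ episodes of the phase satisfy*
$$\sup_\pi\sum_{k\le L}\big[\tilde J_k(\pi)-\tilde J_k(\rho_k)\big]\le c_1L+c_2\quad\text{for all }L.\tag{3}$$
*Then $\mathrm{Reg}^i_K\le c_1+\gamma^H+m(c_2+4N)/K$ with probability at least $1-\delta$.*

*Proof.* For each $x$ and each subset of $\mathcal S^i$, apply the Azuma–Hoeffding inequality to the first $N$ successors of $x$. There are at most $e^m$ such choices, and $e^me^{-2N\iota^2}\le\delta/3$. So with probability at least $1-\delta/3$, every estimate $\hat p(\cdot|x)$ is within total variation $\iota$ of an average $\bar p$ of agent $i$'s marginals of laws $P(\cdot|x,y)$.

For Algorithm 1, data processing and convexity give $\mathrm{hel}^2(\bar p,p(\cdot|x))\le\mathcal D$. Also $\mathrm{hel}^2(\hat p(\cdot|x),\bar p)\le\mathcal D$, because $\mathrm{hel}^2$ is at most total variation. The triangle inequality gives $\mathrm{hel}(P,\hat p\otimes q)\le3\sqrt{\mathcal D}$ at known pairs. The same argument in total variation gives $3\mathcal E_0$ for Algorithm 2. Hence all phases are accurate. There are at most $m$ phases, so (3) holds in all of them outside a further event of probability $\delta/3$.

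Let $I_k$ indicate that an unknown pair is played in episode $k$, and let $b_k$ be its conditional mean. We have $\sum_kI_k\le mN$. The process $\exp\sum_k(b_k/2-I_k)$ is a supermartingale. Therefore $\sum_kb_k\le2mN+2\log(3/\delta)\le4mN$ with probability at least $1-\delta/3$.

Finally, $J^i(\pi,\nu_k)\le\tilde J_k(\pi)+\gamma^H$ for every $\pi$, and $J^i(\rho_k,\nu_k)\ge\tilde J_k(\rho_k)-b_k$. Summing (3) over the phases finishes the proof. ∎

### A.2 The Factorization

Write $\|\phi\|_z^2=\sum_\sigma z^{|\sigma|}\phi_\sigma^2$.

**Lemma 2.** *In an accurate phase, every $\nu$ has a vector $\theta(\nu)$ such that, for all $\pi$,*
$$\tilde J(\pi,\nu)=\langle\phi(\pi),\theta(\nu)\rangle,\qquad\|\theta(\nu)\|\le1,\qquad\|\phi(\pi)\|_z\le R.$$

*Proof.* Mixtures are handled by averaging, so assume $\nu$ is not a mixture. Put $D=9\mathcal D$, so that $\alpha^2=16|\mathcal X|D$.

*Construction.* We define vectors for the other agents by backward recursion. Let $h'$ be their history at time $t$, let $a'$ be their action, and let $y$ be the resulting state-action pair. For each next state $v$ of theirs, write $\Theta_v=\Theta_{t+1}(h',a',v)$. Put $\bar\Theta=\sum_vq(v|y)\Theta_v$. For every $x\in\mathcal X$, define
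$$\Delta_x(u,v)=\sqrt{\tilde P(u,v|x,y)}-\sqrt{\hat p(u|x)q(v|y)} .$$
Accuracy gives $\|\Delta_x\|^2\le2D$. Define
$$I_{x,u}=2\sum_v\sqrt{q(v|y)}\,\Delta_x(u,v)\,\Theta_v,\qquad W_x=\sum_u\sqrt{\hat p(u|x)}\,I_{x,u},$$
$$O_{x,u}=\hat p(u|x)W_x+\sum_v\Delta_x(u,v)^2\,\Theta_v .$$
The vector $\Theta_t(h',a')$ has the following blocks, for all $x$ and $u$:
$$x:\ \sqrt{w_t}\,\tilde{\mathcal R}(x,y),\qquad\circ:\ \bar\Theta,\qquad\mathrm{in}(x,u):\ \sqrt z\,I_{x,u},\qquad\mathrm{out}(x,u):\ O_{x,u}/\alpha .$$
Put $\Theta_t(h')=\sum_{a'}\nu(a'|h')\Theta_t(h',a')$ and $\theta(\nu)=\Theta_0(s_0^{-i})/B$.

*The identity.* Suppress the arguments $x,y$ of the kernels. Pairing the blocks above with (2) gives
$$\langle\Phi_t(h,a),\Theta_t(h',a')\rangle=w_t\tilde{\mathcal R}(x,y)+\langle\bar\Phi,\bar\Theta\rangle+\sum_u\sqrt{\hat p(u)}\,\langle\Phi_u-\bar\Phi,I_{x,u}\rangle+\sum_u\langle\Phi_u,O_{x,u}\rangle .$$
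The two occurrences of $\langle\bar\Phi,W_x\rangle$ cancel. What remains is
$$w_t\tilde{\mathcal R}(x,y)+\sum_{u,v}\Big[\hat p(u)q(v)+2\sqrt{\hat p(u)q(v)}\,\Delta_x(u,v)+\Delta_x(u,v)^2\Big]\langle\Phi_u,\Theta_v\rangle ,$$
and the bracket equals $\tilde P(u,v|x,y)$. The actions $a$ and $a'$ are independent given $(h,h')$. So $\langle\Phi_t(h),\Theta_t(h')\rangle$ satisfies the Bellman recursion for the value-to-go, and both vanish at time $H$. At $t=0$ this is the identity.

*The norm of $\phi$.* By (2) and the variance decomposition for the Hilbert norm $\|\cdot\|_z$,
$$\|\Phi_t(h,a)\|_z^2=w_t+\sum_u\hat p(u)\|\Phi_u\|_z^2+z\alpha^2\sum_u\|\Phi_u\|_z^2\le w_t+(1+16mDz)\max_u\|\Phi_u\|_z^2 .$$
Averaging over actions does not increase the largest norm, and $\sum_tw_t\le1$. Thus $\|\Phi_0\|_z^2\le e^{16mDzH}=R^2/B^2$.

*The norm of $\theta$.* Let $M=\max_v\|\Theta_v\|$ and $\mathrm{Var}=\sum_vq(v)\|\Theta_v-\bar\Theta\|^2$. Then $\|\bar\Theta\|^2+\mathrm{Var}\le M^2$. By Cauchy–Schwarz,
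$$\sum_u\|I_{x,u}\|^2\le4M^2\|\Delta_x\|^2\le8DM^2 .$$
Both $\tilde P$ and $\hat p\otimes q$ have mass one, so $2\sum_{u,v}\sqrt{\hat p(u)q(v)}\,\Delta_x(u,v)=-\|\Delta_x\|^2$. This allows us to center $W_x$:
$$W_x=2\sum_{u,v}\sqrt{\hat p(u)q(v)}\,\Delta_x(u,v)(\Theta_v-\bar\Theta)-\|\Delta_x\|^2\,\bar\Theta .$$
Cauchy–Schwarz now gives $\sum_u\|O_{x,u}\|\le2\|\Delta_x\|\sqrt{\mathrm{Var}}+2\|\Delta_x\|^2M$. Hence
$$\sum_u\|O_{x,u}\|^2\le16D\,\mathrm{Var}+32D^2M^2 .$$
Summing all blocks and using $\alpha^2=16|\mathcal X|D$,
$$\|\Theta_t(h',a')\|^2\le|\mathcal X|w_t+\|\bar\Theta\|^2+8|\mathcal X|DzM^2+\mathrm{Var}+2DM^2\le mw_t+(1+10mDz)M^2 .$$
Therefore $\|\Theta_0\|^2\le me^{10mDzH}=B^2$. ∎

**Lemma 3.** *The part of $\phi(\pi)$ outside the head has norm at most $\xi$. Moreover, $d\le mH\epsilon^{-\mathcal O(m\kappa)}$ and $\log|\Pi|=\mathcal O(mHd)$, with absolute implied constants.*

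*Proof.* The squared norm outside the head is at most $z^{-r}R^2=\xi^2$.

Since $\mathcal DzH\ge(1-\gamma)H\ge\log(1/\xi)\ge1$, we have $\log(R^2/\xi^2)\le240m\mathcal DzH$. A volume argument gives $|\Pi|\le(1+2R/\xi)^d$. As $\mathcal Dz\le3/2$, this bounds $\log|\Pi|$.

It remains to bound $d$. Put $\psi=(1-\gamma)/\mathcal D$, $\zeta=\max\{1-\gamma,\mathcal D\}$ and $\Lambda=\log(1+\psi)/(1-\gamma)$. We use three bounds on $\Lambda$.

- Since $\mathcal D\le1/2$ and $1-\gamma\le1/2$, we have $\Lambda\ge1$.
- Since $\log(1+\psi)\le\psi$, we have $\Lambda\le1/\mathcal D$.
- Since $1+\psi\le1/\mathcal D\le e^{1/(1-\gamma)}$, we have $\Lambda\le(1-\gamma)^{-2}$.

Thus $1\le\Lambda\le\zeta^{-2}$, and $\log(e\Lambda)\le4\log(1/\zeta)$.

Treating $\psi\le1$ and $\psi\ge1$ separately gives $(1+2/\psi)/\log(2+\psi)\le5/\log(1+\psi)$. This says that $\mathcal Dz/\log z\le5/\Lambda$, so $r\le1200mH/\Lambda$. There are $2m$ in- and out-letters, so
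$$d\le\sum_\sigma\Lambda^{r-|\sigma|}\le mH\,\Lambda^r\Big(1+\frac{2m}\Lambda\Big)^H\le mH\exp\Big(1200m\,\frac H\Lambda\log(e\Lambda)\Big).$$
Finally, $(1-\gamma)H\le7\log(1/\epsilon)$. Hence $\frac H\Lambda\log(e\Lambda)\le28\kappa\log(1/\epsilon)$. ∎

### A.3 Analysis of the Critic and the Actor

**Lemma 4.** *In an accurate phase, with probability at least $1-2\delta'$, Algorithm 1 satisfies (3) with $c_1=12\xi$ and $c_2=(8d/\xi)\log(|\Pi|/\delta')$.*

*Proof.* *Effective dimension.* Let $\Sigma$ be $\Sigma_\rho$ or $\xi\Sigma_\rho$ for some $\rho$. Its $d$ largest eigenvalues sum to at least the trace of its head block. By Lemma 3, the other eigenvalues sum to at most $\xi^2$. Hence
$$\mathrm{tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big)\le d+\xi^2/\lambda=2d.\tag{4}$$
Let $\Gamma^*=\xi\Sigma_{\rho^*}+\lambda I$. First-order optimality of $\rho^*$ gives, for all $\pi\in\Pi$,
$$\phi(\pi)^\top(\Gamma^*)^{-1}\phi(\pi)\le\mathrm{tr}\big(\Sigma_{\rho^*}(\Gamma^*)^{-1}\big)\le2d/\xi .$$
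Write $\ell_k(\pi)=\phi(\pi)^\top\Gamma_k^{-1}\phi(\pi)$. Using $\Gamma_k\succeq\Gamma^*$, then $\rho_k'\le2\rho_k$ and (4), we obtain
$$\eta\,\ell_k(\pi)\le\tfrac12,\qquad\eta\sum_\pi\rho'_k(\pi)\ell_k(\pi)\le4d\eta=\xi .\tag{5}$$

*The critic.* Let $\hat J_k=U_k-2\eta\ell_k$, and let $\mathbb E_k$ condition on the past and on $\nu_k$. By Lemma 2,
$$\mathbb E_k\hat J_k(\pi)=\tilde J_k(\pi)-\lambda\,\phi(\pi)^\top\Gamma_k^{-1}\theta(\nu_k).$$
Since $\|\theta(\nu_k)\|\le1$, $\Gamma_k\succeq\lambda I$ and $0\le G_k\le1$,
$$|\mathbb E_k\hat J_k-\tilde J_k|\le\sqrt{\lambda\ell_k}\le\eta\ell_k+\xi,\qquad\mathbb E_k\hat J_k^2\le\ell_k,\qquad\eta|\hat J_k|\le\tfrac12 .$$
Together with (5), these give $\eta|U_k|\le1$, $\mathbb E_kU_k\le\tilde J_k+\xi+3\eta\ell_k$ and $\mathbb E_kU_k^2\le3\ell_k$.

*The actor.* We use $e^s\le1+s+s^2$ for $s\le1$. First,
$$\mathbb E_ke^{-\eta\hat J_k}\le\exp\big(-\eta\tilde J_k+\eta\xi+2\eta^2\ell_k\big),\qquad\text{that is,}\qquad\mathbb E_k\,e^{\eta(\tilde J_k(\pi)-\xi-U_k(\pi))}\le1 .$$
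Second, let $Z_k=\sum_{\pi\in\Pi}\exp(\eta\sum_{j<k}U_j(\pi))$. By (5),
$$\mathbb E_k\frac{Z_{k+1}}{Z_k}\le\exp\big(\eta(\tilde J_k(\rho'_k)+7\xi)\big)\le\exp\big(\eta(\tilde J_k(\rho_k)+8\xi)\big).$$
Apply the maximal inequality for nonnegative supermartingales to both processes. With probability at least $1-2\delta'$, for all $L$ and all $\pi\in\Pi$,
$$\sum_{k\le L}\big(\tilde J_k(\pi)-\xi\big)-\frac{\log(|\Pi|/\delta')}\eta\ \le\ \sum_{k\le L}U_k(\pi)\ \le\ \frac{\log Z_{L+1}}\eta\ \le\ \sum_{k\le L}\big(\tilde J_k(\rho_k)+8\xi\big)+\frac{\log(|\Pi|/\delta')}\eta .$$
By maximality of $\Pi$ and Lemma 3, the features of any policy are within $3\xi$ of those of some member of $\Pi$. This costs at most $3\xi$ per episode. ∎

### A.4 Completing the Proofs

**Proof of Theorem 1.** Combine Lemmas 1 and 4 with $\delta'=\delta/(6m)$. Since $\gamma^H\le\xi$, Lemma 3 gives
$$\mathrm{Reg}^i_K\le13\xi+\frac{\log(1/\delta)}K\cdot\mathcal O\Big(\frac{m^4H^3\epsilon^{-\mathcal O(m\kappa)}}\xi+\frac{m^2}{\mathcal D^2}\Big).$$
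For the stated $K$ this is at most $20\xi=\epsilon$. ∎

**Proof of Corollary 1.** Part 1 combines Theorems 1 and 2. For part 2, if $\mathcal D=\mathcal O(1-\gamma)$, apply Theorem 1 with the bound $\max\{\mathcal D,1-\gamma\}$, for which $\kappa=\mathcal O(\log\frac1{1-\gamma})$. If $\mathcal D/(1-\gamma)\to\infty$ along a sequence, then $g\to1$ and $\kappa/\log\frac1{1-\gamma}\to\infty$. Theorem 2 then gives a superpolynomial lower bound. ∎

**Proof of Corollary 2.** Part 1 is Theorem 1 with a union bound.

For part 2, let $(p,q)$ attain $\mathcal E_i$. Let $V\in[0,1]^{\mathcal S^i}$ be the normalized optimal value function of the local MDP $(p,\mathcal R^i)$. Whatever the others do, the conditional mean of $V(s^i_{t+1})$ is within $\mathcal E_i$ of $pV(x_t)$. By telescoping, every centralized policy has $J^i\le V(s_0^i)+\gamma\mathcal E_i/(1-\gamma)$. Likewise, the greedy local policy earns at least $V(s_0^i)-\gamma\mathcal E_i/(1-\gamma)$ against every $\nu$. Use this policy as the deviation in part 1 and sum over $i$.

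For part 3, let $\epsilon'=\epsilon^2/22$ and run $\lceil2/\epsilon\rceil$ rounds. In round $j$, each agent in turn runs Algorithm 1 while the others keep their current policies. The uniform mixture of its policies is an $\epsilon'$-best response. The agent estimates the gain from adopting it to within $\epsilon'$, and adopts it if the estimate exceeds $\epsilon/2+4j\epsilon'$. Split $\delta$ evenly over these steps.

Each adoption raises the common value by more than $\epsilon/2$, so some round $j$ has no adoption. Each estimate is within $2\epsilon'$ of the agent's best-response gap. After round $j$, every gap is therefore at most $\epsilon/2+(4j+2)\epsilon'\le\epsilon$. No later estimate exceeds its threshold, so the policies do not change again. ∎

## B Proof of Theorem 2

Put $\zeta=\max\{1-\gamma,\mathcal D\}$ and
$$r=\Big\lfloor\frac{\log(1/\epsilon)}{8\log(1/g)}\Big\rfloor\ge1,\qquad L=r\lceil1/\zeta\rceil .$$

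**The instances.** They are indexed by $\omega\in\{\pm1\}^L$ and use a parameter $\beta\in[0,1/2]$ chosen below.

Agent 1 has actions $\pm1$ and starts in state $0$, where its reward is $0$. State $1$ is absorbing and has reward $1$. Agent 2 has one action and zero reward. Its state holds a clock, a counter that starts at $0$, and a sign that starts at $+1$.

- At each time $t<L$, with probability $\mathcal D$, agent 2 *checks*: it increments the counter and multiplies the sign by $\omega_ta_t$, where $a_t$ is the action of agent 1.
- At time $L$, agent 2 moves to one of two absorbing states, *open* or *closed*. The probability of open is $(1+\beta\cdot\text{sign})/2$ if the counter is at least $r$, and $1/2$ otherwise.
- While agent 2 is open, agent 1 moves to state $1$ with probability $\mathcal D$ per step. Otherwise agent 1 does not move.

Removing the checks and the moves of agent 1 leaves a separable kernel. At most one of these two events is possible in any state, so $\mathcal E\le\mathcal D$.

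**Values.** Given that agent 2 opens, the value of agent 1 is
$$V=\gamma^{L+1}\frac{\gamma\mathcal D}{1-\gamma+\gamma\mathcal D}\ge\frac{\gamma^Lg}2 .$$
For a set $T$ of times, let $P_T=\mathcal D^{|T|}(1-\mathcal D)^{L-|T|}$. Put
$$b=\sum_{|T|\ge r}P_T,\qquad f_\omega(a)=\sum_{|T|\ge r}P_T\prod_{t\in T}\omega_ta_t .$$
If the first $L$ actions are $a$, agent 2 opens with probability $(1+\beta f_\omega(a))/2$. We have $|f_\omega|\le b=f_\omega(\omega)$. For uniform $\omega$ and any fixed $a$, orthogonality of the characters gives
$$\mathbb E_\omega f_\omega(a)=0,\qquad\mathbb E_\omega f_\omega(a)^2=\sum_{|T|\ge r}P_T^2\le b\,\mathcal D^r(1-\mathcal D)^{L-r}\le b^2\Big/\binom Lr.\tag{6}$$

**The choice of $\beta$.** Since $\zeta\le1/100$ and $(1-\gamma)/\zeta\le\min\{1,\log_2(1/g)\}$,
$$\gamma^{\lceil1/\zeta\rceil}\ge e^{-1.03(1-\gamma)/\zeta}\ge\max\{1/3,\ g^2\}.\tag{7}$$
A $\mathrm{Bin}(L,\zeta)$ variable is at least $r$ with probability at least $1/2$, because $L\zeta\ge r$ and an integer mean of a binomial law is a median. Keeping each success with probability $\mathcal D/\zeta\ge g$ shows that $b\ge g^r/2$. Hence
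$$Vb\ge g^{4r}/4\ge\sqrt\epsilon/4\ge16\epsilon .$$
We may therefore take $\beta=8\epsilon/(Vb)\le1/2$.

**The information bound.** Let $a^{(k)}$ be the first $L$ actions in episode $k$, and put $X_\omega=\frac1{Kb}\sum_kf_\omega(a^{(k)})\in[-1,1]$. In instance $\omega$, the regret lies in $[0,8\epsilon]$ and its mean is $4\epsilon(1-\mathbb E^\omega X_\omega)$.

Reveal after each episode whether agent 2 opened. Given this bit, the observations of agent 1 do not depend on $\omega$. Let $\mathbb P^\omega$ be the law of the data, and let $\mathbb P^0$ be the law when $\beta=0$. For $|s|\le1/2$, the divergence from $\mathrm{Ber}(1/2)$ to $\mathrm{Ber}((1+s)/2)$ is at most $s^2$. The chain rule and (6) give
$$\mathbb E_\omega\,\mathrm{KL}(\mathbb P^0\|\mathbb P^\omega)\le\frac{K\beta^2b^2}{\binom Lr}=\frac{64K\epsilon^2}{V^2\binom Lr}.$$
By (7), $\binom Lr\ge\zeta^{-r}$ and $r\ge\log(1/\epsilon)/(16\log(1/g))$,
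$$V^2\binom Lr\ge\frac{g^2}4(9\zeta)^{-r}\ge\frac{g^2}4\zeta^{-r/2}\ge\frac{g^2}4\epsilon^{-\kappa/32}.$$
For the stated $K$, the average divergence is thus at most $1/8$. By Pinsker's inequality, the average total variation distance is at most $1/4$.

Since $\mathbb E_\omega\mathbb E^0X_\omega=0$, some $\omega$ has $\mathbb E^\omega X_\omega\le1/2$. In that instance the regret has mean at least $2\epsilon$ and is at most $8\epsilon$. It therefore exceeds $\epsilon$ with probability at least $1/7$. ∎

## C Proof of Theorem 3

### C.1 The Upper Bound

Fix an accurate phase, so that $\tilde P$ is within total variation $\beta$ of $\hat p\otimes q$. Write $\mathbb E$ and $\hat{\mathbb E}$ for expectations under these two kernels. Let $o^\pi\in\mathbb R^{H\times\mathcal X}$ be the occupancy measure of $\pi$ under $\hat p$. Note that $0\le V_t\le\gamma^t$.

We use the following simulation bound, obtained by switching kernels one step at a time. For an additive payoff, the two expectations differ by at most $\beta\sum_t\mathrm{osc}_{t+1}$. Here $\mathrm{osc}_{t+1}$ is the range, over joint histories, of the value-to-go at time $t+1$ under $\hat p\otimes q$.

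Call $\pi$ *good* if, from every local history at every time $t$, its value-to-go in $(\hat p,\mathbf r)$ is at least $V_t-4\chi\gamma^t$.

**Lemma 5.** *For every $L$, some maximizer of $\sum_{k\le L}\tilde J_k$ is good.*

*Proof.* Take any maximizer. Make it greedy for $V$ at all histories that have probability zero against every $\nu_k$. This does not change its value, and it loses nothing in $(\hat p,\mathbf r)$ from those histories.

Consider any other history, at time $t$. For every continuation, the simulation bound shows that the value-to-go under $\tilde P$ is within $\chi\gamma^t$ of that in $(\hat p,\mathbf r)$, whatever the history of the others. If the maximizer lost more than $2\chi\gamma^t$ in $(\hat p,\mathbf r)$, switching to the greedy continuation would strictly improve it. ∎

**Lemma 6.** *Let $e_k=\mathbb E_k\hat e_k$. Then $|e_k(t,x)|\le\beta\gamma^{t+1}$, and every good $\pi$ satisfies*
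$$\big|\tilde J_k(\pi)-\langle o^\pi,\mathbf r+e_k\rangle\big|\le6|\tilde{\mathcal S}|\chi^2 .$$

*Proof.* For $x=(s,a)$, define
$$A_t(x)=\mathbf r_t(x)+\hat pV_{t+1}(x)-V_t(s),\qquad E_t(x,y)=\mathbb E[V_{t+1}(s^i_{t+1})\mid x,y]-\hat pV_{t+1}(x).$$
Then $A_t\le0$ and $|E_t|\le\beta\gamma^{t+1}$. Telescoping gives
$$\tilde J_k(\pi)=V_0(s_0^i)+\mathbb E\sum_t\big[A_t(x_t)+E_t(x_t,y_t)\big].$$
Under $\hat{\mathbb E}$, the trajectories of the agent and of the others are independent. So replacing $\mathbb E$ by $\hat{\mathbb E}$ turns the right side into $\langle o^\pi,\mathbf r+\bar E\rangle$, where $\bar E_t(x)=\hat{\mathbb E}E_t(x,y_t)$.

For good $\pi$, the value-to-go of $A+E$ at time $t+1$ under $\hat{\mathbb E}$ lies in $[-5\chi\gamma^{t+1},\chi\gamma^{t+1}]$. The simulation bound gives
$$|\tilde J_k(\pi)-\langle o^\pi,\mathbf r+\bar E\rangle|\le6\chi^2 .$$

Next consider the policy that probes $(t,x)$. Under it,
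$$e_k(t,x)=\frac{\mathbb E[\mathbf 1\{x_t=x\}E_t(x,y_t)]}{\mu_t(s)+(t+1)\beta}.$$
The laws of $(x_t,y_t)$ under the two kernels are within total variation $t\beta$. Hence $\mathbb P(x_t=x)\le\mu_t(s)+t\beta$, which gives the bound on $|e_k|$. Also, the numerator is within $2t\beta^2\gamma^{t+1}$ of $\mu_t(s)\bar E_t(x)$. Therefore
$$\mu_t(s)\,|e_k(t,x)-\bar E_t(x)|\le3(t+1)\beta^2\gamma^{t+1}.$$
Since $\sum_ao^\pi_t(s,a)\le\mu_t(s)$, summing gives $|\langle o^\pi,e_k-\bar E\rangle|\le3|\tilde{\mathcal S}|\chi^2$. The lemma follows because $|\tilde{\mathcal S}|\ge2$. ∎

**Proof of part 1.** For a given $Z$, let $\pi_k^Z$ be the policy returned by backward induction for the reward $\mathbf r+\frac1k\sum_{j\le k}e_j+Z$. At time $t$, this reward differs from $\mathbf r$ by at most $2\beta\gamma^{t+1}$. So $\pi_k^Z$ is good.

The policy $\pi^Z_k$ maximizes $\sum_{j\le k}\langle o^\pi,\mathbf r+e_j+Z\rangle$. Induction on $L$ (the "be the leader" inequality) gives, for all $\pi$,
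$$\sum_{k\le L}\langle o^{\pi_k^Z},\mathbf r+e_k+Z\rangle\ge\sum_{k\le L}\langle o^\pi,\mathbf r+e_k+Z\rangle .$$
We have $0\le\langle o^\pi,Z\rangle\le H\tau\le\xi$. Lemmas 5 and 6 now yield
$$\sup_\pi\sum_{k\le L}\big[\tilde J_k(\pi)-\mathbb E_Z\tilde J_k(\pi_k^Z)\big]\le\big(12|\tilde{\mathcal S}|\chi^2+\xi\big)L .$$

The entries of $\hat e_k$ are bounded by $H|\mathcal X|/(\xi\beta)$. This bound and $1/\tau$ are polynomial in the parameters, since $\gamma^H\ge\xi^2/e$. Apply the Azuma–Hoeffding inequality with a union bound over coordinates and over $k$. There is $k_0=\mathrm{poly}(m,1/(1-\gamma),1/\mathcal E_0)\log(2/\delta)$ such that, with probability at least $1-\delta/(3m)$,
$$\Big\|\frac1{k-1}\sum_{j<k}\hat e_j-\frac1k\sum_{j\le k}e_j\Big\|_1\le\xi\tau\qquad\text{for all }k>k_0 .$$
Shifting the uniform law on a cube of side $\tau$ by such a vector changes it by at most $\xi$ in total variation. Accounting for the probing episodes, $\rho_k$ is within total variation $2\xi$ of the law of $\pi_k^Z$.

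Hence (3) holds with $c_1=12|\tilde{\mathcal S}|\chi^2+3\xi$ and $c_2=k_0$. By Lemma 1, for $K\ge m(k_0+4N)/\xi$,
$$\mathrm{Reg}^i_K\le(12|\tilde{\mathcal S}|+5)\chi^2\le30|\mathcal S^i|\chi^2=270\,|\mathcal S^i|\,\frac{\mathcal E_0^2}{(1-\gamma)^2}.$$
The algorithm only performs backward inductions on an MDP with $|\tilde{\mathcal S}|$ states and horizon $H$, so its running time is polynomial. ∎

### C.2 The Lower Bound

**Proof of part 2.** We reduce from the NP-hard maximum cut problem. Take a graph on $\{0,\dots,L-1\}$ with $L\ge2$. Set $\gamma=1-1/L$ and $\mathcal E_0=L^{-b}$. Choose the integer $b$, depending only on $c$ and $C$, so that $L^3\mathcal E_0\le1/8$ and $CL^C\mathcal E_0^c\le1/32$.

Agent 1 is as in Appendix B. Agent 2 has one action, a clock, and a register that is initially empty. At each time $t<L$:

- If the register is empty, it stores $(t,a_t)$ with probability $\mathcal E_0$.
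- If it holds $(t',a')$, where $\{t',t\}$ is an edge and $a'\ne a_t$, then agent 1 moves to state $1$ with probability $\mathcal E_0\gamma^{L-1-t}$.

Nothing else changes except the clock, which stops at $L$. The dependence level is at most $\mathcal E_0$, and the MDP can be simulated in polynomial time.

The value of a deterministic policy depends only on the string $a\in\{\pm1\}^L$ that it plays while in state $0$. A move at time $t$ is worth $\gamma^{t+1}$. Summing over the edges cut by $a$ gives
$$(1-L\mathcal E_0)\,\mathrm{cut}(a)\le\frac{J^1(a)}{\gamma^L\mathcal E_0^2}\le\mathrm{cut}(a).$$
So $J^1(a)/(\gamma^L\mathcal E_0^2)$ lies in $[\mathrm{cut}(a)-1/8,\ \mathrm{cut}(a)]$.

Since $\gamma^L\ge1/4$, the assumed regret is at most $\gamma^L\mathcal E_0^2/8$. On that event, the expected cut under the mixtures $\rho_k$, averaged over episodes, is within $1/4$ of the maximum. Cuts are integers, so the average probability of drawing a maximum cut is at least $3/4$. The drawn string is played in full unless agent 1 moves, which has probability at most $L\mathcal E_0\le1/8$.

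The regret guarantee holds with probability at least $2/3$. So the expected fraction of episodes whose first $L$ actions form a maximum cut is at least $\frac23\cdot\frac58>\frac13$. Simulating the learner and returning the best cut seen therefore finds a maximum cut in polynomial time with probability at least $1/3$. This implies $\mathsf{NP}=\mathsf{RP}$. ∎
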